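\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\title{Minimax Intensity Estimation under Substationarity\\ with an Unknown Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\pn}[1]{\left\|#1\right\|_{L^p(P)}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\begin{document}
\maketitle

\begin{abstract}
A spatial point process is substationary if its law is invariant under shifts along a linear subspace. Zhang and Mateu proved that its intensity can then be estimated consistently in mean square, provided that the subspace is known. We show that, under their dependence assumptions, neither the subspace nor its dimension has to be known. We then find the minimax mean square error, up to constants, under a $p$th moment condition on linear statistics. The result covers every dimension, every H\"older smoothness, and every level of angular uncertainty about the subspace. An unknown subspace of dimension $r$ and codimension $m$ costs a power of the window size, governed by $\gamma=\min\{r,\,2rm/p,\,m-1+2r/p\}$. If nothing is known about its orientation, uniformly consistent estimation is possible exactly when $\gamma<r$. These rates are exact over processes whose intensity is invariant. They remain exact under invariance in law outside an explicit range of parameters, and in particular in dimensions two and three.
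\end{abstract}

\section{Introduction}

This article determines how well the intensity of a substationary spatial point process (SPP) can be estimated when the directions of invariance are unknown. Substationarity was introduced by Zhang and Mateu \cite{zm}. It asks that the law of an SPP in $\R^d$ be invariant under shifts along a linear subspace $\cL$. Distant parts of a single point pattern then act as replicates, so that the intensity at a fixed location can be learned from a growing window.

The main estimation result of \cite{zm}, Theorem 5 there, makes this precise. If the process is strongly mixing at a polynomial rate, its fourth-order intensity is bounded, and the window is stretched along $\cL$ by a factor $z\to\infty$, then a kernel estimator built from $\cL$ has mean square error (MSE) tending to zero. The theorem needs $\cL$ and does not address optimal rates. In the wildfire data that motivated it, however, $\cL$ is estimated. This matters, because a long, thin, random ridge in a clustered pattern can be mistaken for a ridge of the intensity.

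The ordinary kernel estimator \cite{diggle} is in general inconsistent on growing windows. Consistency can be recovered when the intensity is a function of observed covariates \cite{guan}, and minimax rates are available for Poisson processes with ergodic covariates \cite{dg}. An unknown subspace is closer to the index models of regression. There, Goldenshluger and Lepski \cite{gl08,gl09} adapt to the unknown structure by comparing kernels with their convolutions. For estimation at a point with independent light-tailed errors, an unknown single index costs a logarithmic factor \cite{ls}, and a logarithmic lower bound for several indices is given in \cite{serd}. These results do not cover a dependent point pattern.

We strengthen the theorem of \cite{zm} in two ways. First, Theorem \ref{thm:cons} gives MSE consistency, under weaker dependence assumptions, with an estimator that uses neither $\cL$ nor its dimension. It also applies to windows whose shape says nothing about $\cL$. Second, Theorem \ref{thm:main}, our main result, gives the minimax MSE. Suppose that the intensity is $\beta$-H\"older and invariant along a subspace of dimension $r$ and codimension $m$, whose orientation is known up to an angle of order $\kappa\in[0,1]$. Under a $p$th moment condition on linear statistics, the minimax MSE has the exact order
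\begin{equation}\label{eq:intro}
z^{-\frac{2\beta r}{2\beta+m}}+\left(\kappa^{\gamma}z^{\gamma-r}\right)^{\frac{2\beta}{2\beta+m+\gamma}},
\qquad \gamma=\min\left\{r,\ \frac{2rm}{p},\ m-1+\frac{2r}{p}\right\}.
\end{equation}
The price of an unknown subspace is thus polynomial, and it has three regimes. For a line of unknown direction in $\R^3$, for instance, uniform consistency is impossible with $p=4$ and possible with any $p>4$.

We know of no earlier consistency theorem or minimax rate for substationary SPPs with an unknown subspace. One limitation should be stated here. If the whole law is required to be invariant, (\ref{eq:intro}) is still an upper bound, and we prove that it is sharp except when $2\le m\le r$ and $2<p<2r+2$. In that range, which needs $d\ge4$, our lower bound for the smaller class has a different exponent.

Section \ref{sec:spp} sets out the dependence conditions. Section \ref{sec:sub} studies averages along families of subspaces. Section \ref{sec:est} constructs the estimators and proves the two results above, and Section \ref{sec:disc} lists what remains open.

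\section{Spatial Point Processes}\label{sec:spp}

Let $\cN$ be an SPP on $\R^d$, $d\ge2$, with counting measure $N$ and first-order intensity $\lambda$. We observe its restriction $\cN(\cS)$ to a Borel window $\cS$. When they exist, $\lambda_k$ is the $k$th-order intensity and $g$ is the pair correlation function. The process is second-order intensity-reweighted stationary (SOIRS) if $g(s,t)$ depends only on $s-t$. For a bounded real Borel function $\phi$ with compact support, put
$$\xi(\phi)=\int\phi(s)N(ds)-\int\phi(s)\lambda(s)ds .$$
We write $\|\cdot\|_p$ for Lebesgue norms and $|\cdot|$ for the Euclidean norm of a vector or a matrix. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. Throughout, $2\le p<\infty$.

\begin{defn}
The process $\cN$ satisfies the $p$th moment condition with constant $M$ if, for all $\phi$ as above,
\begin{equation}\label{eq:M}
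\pn{\xi(\phi)}\le M(\|\phi\|_2+\|\phi\|_\infty).
\end{equation}
\end{defn}

For even $p$, this follows from the usual assumption that the factorial cumulant densities $c_k$, with $c_1=\lambda$, satisfy $\sup_{s_1}\int|c_k|ds_2\cdots ds_k<\infty$ for $k\le p$. Indeed, for $2\le j\le p$ the $j$th cumulant of $\xi(\phi)$ is a finite sum of integrals $\int\prod_{i\le k}\phi^{j_i}(s_i)\,c_k$ with $\sum j_i=j$. By H\"older's inequality it is bounded by $C\|\phi\|_j^j\le C(\|\phi\|_2+\|\phi\|_\infty)^j$. In particular, a SOIRS process with bounded $\lambda$ and integrable $g-1$ satisfies (\ref{eq:M}) with $p=2$.

Let $\alpha(u,v)$ be the supremum of $|P(U_1\cap U_2)-P(U_1)P(U_2)|$ over events determined by the restrictions of $\cN$ to two sets of diameter at most $v$ and at distance at least $u$. Theorem 5 of \cite{zm} assumes that $\lambda_4$ is bounded and that $\int_0^\infty z^{d-1/2}\alpha(zu,zv)dz<\infty$ for all $u,v>0$. We will use only the following: for some $\varrho>d-1$,
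\begin{equation}\label{eq:mix}
\sup_s\E\{N(s+[0,1]^d)^4\}<\infty,\qquad \alpha(zu,zv)=O(z^{-\varrho})\quad\hbox{for all }u,v>0 .
\end{equation}
Their assumptions imply (\ref{eq:mix}) with $\varrho=d+1/2$. To see this, note that $k^4\le81+11k(k-1)(k-2)(k-3)$ for integers $k\ge0$, and that $\alpha(tu,2tv)\ge\alpha(zu,zv)$ for $z/2\le t\le z$.

We need two standard inequalities. If $X$ is a smooth random function on $\R^k$ and $D$ is a union of $J$ unit cubes, then the Sobolev embedding on each cube gives
\begin{equation}\label{eq:sob}
\pn{\sup_D|X|}\le CJ^{1/p}\max_{\partial}\sup_{v\in D}\pn{\partial X(v)},
\end{equation}
where $\partial$ runs over partial derivatives of order $0,\dots,k$. Next, let $\Pi$ be a Poisson process with intensity $dt\,\nu(dq)$, $0\le t\le1$, and let $U(t,q)$ be predictable. Kunita's inequality \cite[Theorem 4.4.23]{app} states that
\begin{equation}\label{eq:kunita}
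\E\left|\int U\,(d\Pi-dt\,d\nu)\right|^p\le C\,\E\left\{\left(\int U^2dt\,d\nu\right)^{p/2}+\int|U|^pdt\,d\nu\right\}.
\end{equation}
Suppose that $\cN$ is a Cox process driven by $\Lambda$, with $\sup_s\pn{\Lambda(s)}\le\sigma\le1$. Applying (\ref{eq:kunita}) given $\Lambda$, and then Minkowski's inequality, we get
\begin{equation}\label{eq:cox}
\pn{\xi(\phi)}\le C\sigma^{1/p}(\|\phi\|_2+\|\phi\|_\infty)+\pn{\int\phi\,(\Lambda-\E\Lambda)} .
\end{equation}

\section{Substationarity}\label{sec:sub}

This section measures how large the noise can be along the worst subspace of a family. Theorem \ref{thm:max} bounds it from above. Theorem \ref{thm:slab} will be used to build processes for which it is large.

\begin{defn}
The process $\cN$ is mean substationary in a linear subspace $\cL$ if $\lambda(s+t)=\lambda(s)$ for all $s\in\R^d$ and $t\in\cL$. It is strongly substationary in $\cL$ if its law is invariant under all shifts by $t\in\cL$.
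\end{defn}

The second notion is that of \cite{zm}. It implies the first for a suitable version of $\lambda$, as does substationarity of any finite order in their sense.

Fix $1\le r\le d-1$, let $m=d-r$, and write $s=(x,y)\in\R^r\times\R^m$. For $B\in\R^{m\times r}$, let $\cL_B=\{(x,Bx):x\in\R^r\}$. For $0\le\kappa\le1$, let $\mathscr L_\kappa$ be the set of $r$-dimensional subspaces on which $|y|\le\kappa|s|$. Thus $\mathscr L_0=\{\cL_0\}$, while $\mathscr L_1$ contains every $r$-dimensional subspace. If $|B|\le\kappa$, then $\cL_B\in\mathscr L_\kappa$. Define
$$
\bar\gamma=\min\left\{\frac{2rm}p,\ m-1+\frac{2r}p\right\},\qquad \gamma=\min\{r,\bar\gamma\},
$$
$$
\gamma_*=\min\left\{r,\ \frac{2rm}p,\ (m-1)\Big(1-\frac2p\Big)+\frac{2r}p\right\}.
$$
Then $0<\gamma_*\le\gamma\le r$. Comparing the terms shows that $\gamma_*=\gamma$ if $m=1$, or $r<m$, or $p=2$, or $p\ge2r+2$.

\begin{thm}\label{thm:max}
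Assume (\ref{eq:M}). Let $K$ be a smooth function supported in the unit ball of $\R^m$. For $\ell,h>0$, put $V=\ell^rh^m$ and
$$X(B)=V^{-1}\xi\big(\one\{|x|\le\ell\}K((y-Bx)/h)\big).$$
Then, for every $\tau\ge0$ and with $C$ depending only on $d,p,K$,
$$\pn{\sup_{|B|\le\tau}|X(B)|}\le CM(V^{-1/2}+V^{-1})(1+\tau\ell/h)^{\bar\gamma/2}.$$
\end{thm}

\pf The functional $\xi'(\phi)=V^{-1}\xi(\phi(x/\ell,y/h))$ satisfies (\ref{eq:M}) with constant $M'=M(V^{-1/2}+V^{-1})$. With $n=\tau\ell/h$, we must bound the supremum over $|B|\le n$ of the modulus of
$$X'(B)=\xi'(\one\{|x|\le1\}K(y-Bx)).$$
Each derivative of $X'$ has $L^p(P)$ norm at most $CM'$. Hence (\ref{eq:sob}) gives the bound $CM'(1+n)^{rm/p}$.

For the other bound we decompose $K$ into plane waves. Fourier inversion in polar coordinates gives $K(y)=\int_{S^{m-1}}k_\theta(\theta^\top y)d\theta$, where
$$k_\theta(t)=(2\pi)^{-m}\,{\rm Re}\int_0^\infty\hat K(\rho\theta)e^{i\rho t}\rho^{m-1}d\rho .$$
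Each derivative of $k_\theta$ is bounded in $L^2(\R)$ and in $L^\infty(\R)$, uniformly in $\theta$. For $v\in\R^r$, let
$$Y_\theta(v)=\xi'\big(\one\{|x|\le1,\ |y|\le1+n\}\,k_\theta(\theta^\top y-v^\top x)\big).$$
Then $X'(B)=\int Y_\theta(B^\top\theta)d\theta$ for $|B|\le n$. The test function defining $Y_\theta(v)$, and each of its derivatives in $v$, is bounded and has $L^2$ norm at most $C(1+n)^{(m-1)/2}$. By Minkowski's inequality and (\ref{eq:sob}),
$$\pn{\sup_{|B|\le n}|X'(B)|}\le\int\pn{\sup_{|v|\le n}|Y_\theta(v)|}d\theta\le CM'(1+n)^{(m-1)/2+r/p}.$$
The smaller of the two bounds is the one claimed. \qed

\bigskip
The converse direction rests on a Fourier extension estimate for the cone of rank-one matrices. We claim no novelty for it. Its proof is the analytic interpolation argument of Stein and Strichartz \cite{str}, applied to complex powers of a determinant as in \cite{stein}; see \cite{mock} for related restriction theorems.

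\begin{thm}\label{thm:ext}
Let $F\in L^2(\R^k\times\R^j)$ vanish unless $1/4\le|u|\le4$ and $1/4\le|\omega|\le4$. If $p\ge2\max(j,k)$, then
$$\left(\int_{\R^{j\times k}}\left|\iint F(u,\omega)e^{i\omega^\top Xu}du\,d\omega\right|^pdX\right)^{1/p}\le C\|F\|_2 .$$
\end{thm}

\pf By transposition we may assume $j\ge k$. The corresponding $L^\infty$ bound is trivial. If $k=1$, Plancherel's theorem for fixed $u$ gives the $L^2$ bound, and we are done. It remains to treat $k\ge2$ and $p=2j$.

On $\R^{j\times k}$ consider
$$\zeta_\tau=\frac{\det(X^\top X)^{(\tau-j)/2}}{\prod_{l=0}^{k-1}\Gamma((\tau-l)/2)},\qquad {\rm Re}\,\tau>k-1 .$$
We use the following facts from \cite[Sections 3 and 4]{rubin}.
\begin{itemize}
\item The family $\zeta_\tau$ extends to an entire family of tempered distributions, and $\hat\zeta_{j-\tau}=\pi^{jk/2}2^{k(j-\tau)}\zeta_\tau$.
\item The distribution $\zeta_1$ is a positive multiple of the image of $d\theta\,du$ on $S^{j-1}\times\R^k$ under $(\theta,u)\mapsto\theta u^\top$.
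\item The Bernstein identity $\det(\partial^\top\partial)\det(X^\top X)^{t/2}=b(t)\det(X^\top X)^{t/2-1}$ holds, where $b$ is a polynomial with real zeros.
\end{itemize}
The last fact and Stirling's formula give $\langle\zeta_\tau,f\rangle=O(e^{C|{\rm Im}\,\tau|})$ on $0\le{\rm Re}\,\tau\le j$ for every test function $f$.

Let $\rho$ be a smooth probability density with compact support, and set $T_\tau f=\zeta_{j-\tau}*\rho*f$. On simple functions with bounded support this is an analytic family of admissible growth. If ${\rm Re}\,\tau=0$, its kernel is bounded by $Ce^{C|{\rm Im}\,\tau|}$, so it maps $L^1$ to $L^\infty$. If ${\rm Re}\,\tau=j$, its Fourier multiplier obeys the same bound, so it maps $L^2$ to $L^2$. By Stein's interpolation theorem \cite[Section 1.3]{graf}, $T_1$ maps $L^{p'}$ to $L^p$, where $p=2j$ and $1/p+1/p'=1$, with a bound independent of $\rho$. Pairing $T_1f$ with $f$ and letting $\rho$ tend to the point mass at $0$ gives, for Schwartz $f$,
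$$\iint|\hat f(\theta u^\top)|^2d\theta\,du\le C\|f\|_{p'}^2 .$$
By duality, $\iint G(u,\theta)e^{i\theta^\top Xu}du\,d\theta$ has $L^p$ norm at most $C\|G\|_2$. Now write $\omega=t\theta$, apply this for each $t\in[1/4,4]$, and integrate in $t$ using the Minkowski and Cauchy--Schwarz inequalities. \qed

\bigskip
Fix $\psi=\Delta^d\psi_0$, where $\Delta$ is the Laplacian on $\R^m$ and $\psi_0$ is smooth, is supported in the unit ball, and equals $y_1^{2d}/(2d)!$ for $|y|\le3/4$. Then
\begin{equation}\label{eq:psi}
\psi(y)=1\ \hbox{ for }|y|\le1/2,\qquad |\hat\psi(\omega)|\le C\min(|\omega|,|\omega|^{-1})^{2d}.
\end{equation}
Let $B_1$ be a random $m\times r$ matrix with a fixed smooth radial density supported in the unit ball, and let $B_n=nB_1$ for real $n\ge0$. Define
$$T\phi(B,b)=\int_{|x|\le1}\int_{\R^m}\phi(x,y)\psi(y-Bx-b)\,dy\,dx .$$
The next theorem says that a randomly tilted ridge is nearly invisible to every fixed test function.

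\begin{thm}\label{thm:slab}
For all $n\ge0$ and $\phi\in L^2(\R^d)$,
\begin{align}
\{\E|T\phi(B_n,0)|^p\}^{1/p}&\le C(1+n)^{-\gamma/2}\|\phi\|_2,\label{eq:s1}\\
\left\{\E\int_{\R^m}|T\phi(B_n,b)|^pdb\right\}^{1/p}&\le C(1+n)^{-\gamma_*/2}\|\phi\|_2 .\label{eq:s2}
\end{align}
\end{thm}

\pf Put $\cE F(B,b)=\iint F(x,\omega)e^{i\omega^\top(Bx+b)}dx\,d\omega$. By Parseval's identity in $y$, we have $T\phi=\cE F$ with $F=(2\pi)^{-m}\one\{|x|\le1\}\hat\phi(x,\omega)\overline{\hat\psi(\omega)}$.

It is enough to prove both bounds for $\cE F$, with $\|F\|_2$ on the right, when $F$ is any function supported in $\{|x|\le1,\ 1\le|\omega|\le2\}$. Indeed, rescaling then gives the bounds on $2^l\le|\omega|<2^{l+1}$, $l\in\mathbb Z$, with a loss of at most $2^{|l|d/2}$, because $1+2^ln\ge2^{-|l|}(1+n)$ and $\gamma,\gamma_*\le r$. By (\ref{eq:psi}), that part of the original $F$ has norm at most $C2^{-2d|l|}\|\phi\|_2$, so the sum over $l$ converges.

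For such $F$ and every $B$, the $L^2$ and $L^\infty$ norms of $\cE F(B,\cdot)$ are at most $C\|F\|_2$. We may therefore assume $n\ge4$.

{\it Proof of (\ref{eq:s2}).} For $1\le|\omega|\le2$, the vector $B_n^\top\omega$ has a density bounded by $Cn^{-r}$. Plancherel's theorem in $b$ and then in $B_n^\top\omega$ gives
$$\E\int|\cE F(B_n,b)|^2db\le Cn^{-r}\|F\|_2^2 .$$
This is the case $p=2$. Next let $p\ge p_*=2\max(r+1,m)$, so that $\gamma_*=2rm/p$. Put $X=(B,b)\in\R^{m\times(r+1)}$. Substitute $\omega=t\omega'$ and $u=(u',t)=(tx,t)$, and average over $t\in[1,2]$. This gives
$$\cE F(B,b)=\iint\one\{1\le t\le2\}\,t^{m-r}F(u'/t,t\omega')\,e^{i\omega'^\top Xu}du\,d\omega' .$$
Theorem \ref{thm:ext} applies. Since the density of $B_n$ is at most $Cn^{-rm}$, we obtain (\ref{eq:s2}). For $2\le p\le p_*$, the exponent $\gamma_*$ is affine in $1/p$: it equals $r$ if $r<m$, and $(m-1)(1-2/p)+2r/p$ otherwise. H\"older's inequality therefore covers this range.

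{\it Proof of (\ref{eq:s1}).} Take a Schwartz function $w$ on $\R^{m\times r}$ with $|w|\ge1$ on the unit ball and with $\hat w$ supported in the unit ball. It suffices to bound
$$[F]_{p,n}=\left\{n^{-rm}\int|w(B/n)\,\cE F(B,0)|^pdB\right\}^{1/p}.$$
Suppose first that $F$ also vanishes for $|x|<1/2$. Then $[F]_{2,n}^2$ is a quadratic form in $F$ whose kernel is bounded and vanishes unless $|\omega x^\top-\omega'x'^\top|\le2/n$. Fix $(x,\omega)$. Multiplying this matrix by $x'$ on the right shows that $\omega'$ lies within $C/n$ of the line $\R\omega$. Multiplying it by $\omega'^\top$ on the left shows that, given $\omega'$, the point $x'$ lies in a ball of radius $C/n$. The admissible $(x',\omega')$ thus have measure at most $Cn^{-(m-1)-r}$, and Schur's test gives
$$[F]_{2,n}\le Cn^{-(d-1)/2}\|F\|_2 .$$
For $p\ge2\max(r,m)$, Theorem \ref{thm:ext} gives $[F]_{p,n}\le Cn^{-rm/p}\|F\|_2$. For intermediate $p$, H\"older's inequality gives the factor $n^{-\gamma'/2}$, where $\gamma'=m-1+2r/p$ if $r\ge m$, and $\gamma'=r-1+2m/p\ge r$ if $r\le m$. In all cases,
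\begin{equation}\label{eq:ann}
[F]_{p,n}\le Cn^{-\gamma/2}\|F\|_2 .
\end{equation}

For general $F$, let $F_l=F\,\one\{2^{-l-1}<|x|\le2^{-l}\}$ for those $l\ge0$ with $2^{-l}n\ge4$. The remainder is supported in $|x|\le4/n$, so by the Cauchy--Schwarz inequality it contributes at most $Cn^{-r/2}\|F\|_2$. Rescaling (\ref{eq:ann}) and using $\gamma\le r$, we get
$$[F_l]_{p,n}\le C2^{-lr/2}(2^{-l}n)^{-\gamma/2}\|F_l\|_2\le Cn^{-\gamma/2}\|F_l\|_2 .$$
The Fourier transform of $f_l(B)=w(B/n)\cE F_l(B,0)$ is supported in the shell with radii $2^{-l-2}$ and $2^{-l+2}$. For such functions and $2\le p<\infty$, the Littlewood--Paley theorem \cite[Section 6.1]{graf} gives $\|\sum f_l\|_p^2\le C\sum\|f_l\|_p^2$. Since $\sum\|F_l\|_2^2\le\|F\|_2^2$, (\ref{eq:ann}) holds for general $F$. \qed

\section{Estimation}\label{sec:est}

We estimate the intensity at a given location, which we take as the origin. Fix $\beta>0$. Let $k$ be a smooth even function supported in $[-d^{-1/2},d^{-1/2}]$, with integral one and with vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $K_h(s)=\prod_{i=1}^dh^{-1}k(s_i/h)$ and
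$$\hat\lambda_h(s)=\int K_h(t-s)N(dt),\qquad \bar\lambda_h=\E\hat\lambda_h,\qquad \delta_h=\hat\lambda_h-\bar\lambda_h .$$
For probability measures $\mu,\mu'$ with compact support, define
$$Z(\mu,\mu')=\int\hat\lambda_h\,d(\mu+\mu'-\mu*\mu').$$
The use of convolutions follows the idea of \cite{gl08,gl09}, and the combination is the Boolean sum of approximation theory. If $\cN$ is mean substationary in $\cL$, then $\bar\lambda_h$ is invariant along $\cL$. Two of the three terms then cancel in expectation:
\begin{equation}\label{eq:unb}
\E Z(\mu,\mu')=\bar\lambda_h(0)\quad\hbox{whenever at least one of $\mu,\mu'$ is supported in $\cL$.}
\end{equation}
We combine this with an elementary inequality. For any bounded function $W$ of two arguments from the same set, any element $e_0$ of that set, and any real $t$,
\begin{equation}\label{eq:maxmin}
\Big|\sup_e\inf_{e'}W(e,e')-t\Big|\le\sup_e\max\{|W(e,e_0)-t|,\ |W(e_0,e)-t|\}.
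\end{equation}
It holds because $\inf_{e'}W(e_0,e')\le\sup_e\inf_{e'}W(e,e')\le\sup_eW(e,e_0)$. Our functions $W$ are continuous in their parameters, so the estimators below are measurable.

The first estimator uses only line segments. Let $0<c_0\le1$, $h=1/\log z$, and $\ell_i=16^{-i}c_0z$ for $1\le i\le4d-1$. For a unit vector $e$, let $\mu_{i,e}$ and $\mu'_{i,e}$ be the laws of $t\ell_ie$ with $t$ uniform on $[1,2]$ and on $[3,4]$, respectively. Let
$$W(e,e')=\mathop{\rm median}_{1\le i\le4d-1}Z(\mu_{i,e},\mu'_{i,e'}),\qquad {\cal D}=\{e:|e|=1,\ c_0ze\in\cS\}.$$
Define $\tilde\lambda$ as the point of $[0,\log z]$ nearest to $\sup_{e\in{\cal D}}\inf_{e'\in{\cal D}}W(e,e')$.

\begin{thm}\label{thm:cons}
Let $\cN$ satisfy (\ref{eq:mix}) and be mean substationary in an unknown subspace $\cL\ne\{0\}$ of unknown dimension. Let $\lambda$ be continuous at $0$. Suppose that $\cS=\cS_z$ is convex and contains the ball $\{|s|\le c_0\}$ and the point $c_0ze_0$, for some unknown unit vector $e_0\in\cL$. Then $\tilde\lambda$ is a function of $\cN(\cS)$ for large $z$, and $\E\{\tilde\lambda-\lambda(0)\}^2\to0$ as $z\to\infty$.
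\end{thm}

\pf Constants in this proof may depend on $\cN$. Let $z$ be large. The estimator uses only points $te+t'e'+v$ with $e,e'\in{\cal D}$, $t,t'\ge0$, $t+t'\le c_0z/2$ and $|v|\le c_0/2$. These lie in $\cS$ by convexity.

Cover the unit sphere by $O(z^{d-1})$ caps of diameter at most $1/z$. Fix one cap, and let $Y_i$ be the supremum over $e$ in it of
$$\max\{|Z(\mu_{i,e},\mu'_{i,e_0})-\bar\lambda_h(0)|,\ |Z(\mu_{i,e_0},\mu'_{i,e})-\bar\lambda_h(0)|\}.$$
We first show that
\begin{equation}\label{eq:Y}
\E Y_i^2\le Ch^{-4d}z^{-1/2}.
\end{equation}
Let $I$ be $[1,2]$ or $[3,4]$, and put $U_s(w)=\int_I\delta_h(s+tw)dt$ for $|w|\asymp z$. Each derivative of $U_s$ of order at most $d$ has the form $\xi(\phi)$, where $|\phi|\le Ch^{-2d}/z$ and $\phi$ is supported within distance one of a segment of length $|w|$. Cut this tube into $O(z)$ consecutive pieces of unit length. By (\ref{eq:mix}), the contribution of each piece has $L^4(P)$ norm at most $Ch^{-2d}/z$. Davydov's inequality \cite{dav} bounds a covariance by $C\alpha^{1/2}$ times the product of the $L^4(P)$ norms. As $\varrho>1$, pieces that are $j$ places apart have covariance at most $C(1+j)^{-1/2}h^{-4d}z^{-2}$ in modulus. Hence $\E\xi(\phi)^2\le Ch^{-4d}z^{-1/2}$.

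As $e$ runs over the cap, $\ell_ie$ stays in a unit cube. By (\ref{eq:sob}), the same bound holds for $\E\sup_e|U_s(\ell_ie)|^2$, uniformly in $s$. By (\ref{eq:unb}), each difference in $Y_i$ is a signed sum of $U_0(\ell_ie)$, $U_0(\ell_ie_0)$, and an average of $U_s(\ell_ie)$ over $s$ with a law not depending on $e$. This proves (\ref{eq:Y}).

The variable $Y_i$ depends only on the points in the shell $\{\ell_i/2\le|s|\le7\ell_i\}$. These shells are at least $cz$ apart, and their union has diameter at most $Cz$. Suppose that $W(e,e_0)$ or $W(e_0,e)$ differs from $\bar\lambda_h(0)$ by more than $h$ for some $e$ in the cap. Then $Y_i>h$ for at least $2d$ indices $i$. By Chebyshev's inequality and repeated use of (\ref{eq:mix}), this has probability at most
$$C(h^{-4d-2}z^{-1/2})^{2d}+Cz^{-\varrho}.$$
The sum over all caps is $O(z^{-c})$, since $\varrho>d-1$. As $e_0\in{\cal D}$, inequality (\ref{eq:maxmin}) gives, once $\log z\ge\lambda(0)$,
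$$\E\{\tilde\lambda-\lambda(0)\}^2\le\{h+|\bar\lambda_h(0)-\lambda(0)|\}^2+O(z^{-c}\log^2z).$$
The right side tends to zero by the continuity of $\lambda$ at $0$. \qed

\bigskip
Let $A$ be a bounded convex neighborhood of $0$. Theorem \ref{thm:cons} applies to the window $A_{z,\cL}$ of \cite{zm}, obtained by stretching $A$ along $\cL$ by the factor $z$. A non-convex $A$ may first be replaced by a convex neighborhood of $0$ inside it. The shape of $A_{z,\cL}$ reveals $\cL$ up to an angle of order $1/z$. The theorem also applies to $zA$, which reveals nothing.

We turn to rates. Let $z\ge1$ and $0\le\kappa\le1$, and assume that
\begin{equation}\label{eq:win}
\{|x|\le c_0z,\ |y|\le c_0(1+\kappa z)\}\subseteq\cS\subseteq\{|x|\le z/c_0\}.
\end{equation}
For any bounded neighborhood $A$ of $0$ and small $c_0$, this holds for $\cS=A_{z,\cL_0}$ if $\kappa\le1/z$, and for $\cS=zA$ with every $\kappa$.

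Fix $H,M>0$. We call $\lambda$ $(\beta,H)$-H\"older if its derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $H$, and those of the highest order are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $H$. Let $\mathscr P$ be the class of SPPs that satisfy (\ref{eq:M}), have a $(\beta,H)$-H\"older intensity, and are mean substationary in some $\cL\in\mathscr L_\kappa$. Let $\mathscr P_*\subseteq\mathscr P$ be defined in the same way with strong substationarity. The minimax MSE of a class $\mathscr Q$ is
$$R(\mathscr Q)=\inf_{\check\lambda}\ \sup_{\cN\in\mathscr Q}\E\{\check\lambda-\lambda(0)\}^2,$$
where $\check\lambda$ runs over all measurable functions of $\cN(\cS)$. For $0<\vartheta\le r$, put
$$h_\vartheta=\max\left\{z^{-r/(2\beta+m)},\ (\kappa^\vartheta z^{\vartheta-r})^{1/(2\beta+m+\vartheta)}\right\}\le1 .$$
This choice balances squared bias and variance in the sense that
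\begin{equation}\label{eq:bal}
h_\vartheta^{2\beta}\asymp z^{-r}h_\vartheta^{-m}(1+\kappa z/h_\vartheta)^\vartheta .
\end{equation}

To define the second estimator, let $c_1=c_0/(12d)$ and $h=c_1h_\gamma$. Take $\ell=c_1z$ if $\gamma<r$, and $\ell=c_1z/(1+\kappa z/h_\gamma)$ if $\gamma=r$. Let $\mathscr M$ be the family of laws of $\pi(U,BU)$, where $U$ is uniform on $\{|x|\le\ell\}$ and $|B|\le2d\kappa$. Here $\pi$ is the identity if $\kappa\le1/2$, and is any permutation of the coordinates otherwise. Set
$$\hat\lambda=\sup_{\mu\in\mathscr M}\ \inf_{\mu'\in\mathscr M}Z(\mu,\mu').$$

\begin{thm}\label{thm:main}
Let $1\le r\le d-1$, $\beta>0$ and $2\le p<\infty$. There are $c,C>0$, depending only on $d,p,\beta,H,M,c_0$, such that for all $z\ge1$, all $\kappa\in[0,1]$ and all windows satisfying (\ref{eq:win}),
$$c\,h_\gamma^{2\beta}\le R(\mathscr P)\le C\,h_\gamma^{2\beta},\qquad c\,h_{\gamma_*}^{2\beta}\le R(\mathscr P_*)\le C\,h_\gamma^{2\beta}.$$
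The upper bounds are attained by $\hat\lambda$. Thus $R(\mathscr P)$ always has the order (\ref{eq:intro}). So does $R(\mathscr P_*)$ if $m=1$, or $r<m$, or $p=2$, or $p\ge2r+2$.
\end{thm}

\pf {\it Upper bound.} Every $\mu\in\mathscr M$ is supported in $\{|x|\le3d\ell,\ |y|\le6d\kappa\ell\}$. By (\ref{eq:win}), $\hat\lambda$ depends only on $\cN(\cS)$.

Every $\cL\in\mathscr L_\kappa$ carries some $\mu_0\in\mathscr M$. If $\kappa\le1/2$, then $\cL=\cL_B$ where $B$ has operator norm at most $2\kappa$. If $\kappa>1/2$, choose an $r\times r$ minor of largest modulus in a basis matrix of $\cL$. By Cramer's rule, $\cL=\pi\cL_B$ with all entries of $B$ at most one in modulus. In both cases $|B|\le2d\kappa$.

Let $D(t)=\sup_{\mu\in\mathscr M}|\int\delta_h(t+s)\mu(ds)|$. By (\ref{eq:unb}), (\ref{eq:maxmin}) and the symmetry of $Z$,
\begin{equation}\label{eq:D}
|\hat\lambda-\bar\lambda_h(0)|\le2D(0)+\int D(t)\mu_0(dt).
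\end{equation}
Write $K_h(x,y)=K_h'(x)K_h''(y)$, and let $v_r$ be the volume of the unit ball of $\R^r$. If $\mu$ is the law of $(U,BU)$, then $\int\delta_hd\mu=\xi(\phi_B)$, where
$$\phi_B(x,y)=\int K'_h(u)\,\frac{\one\{|x-u|\le\ell\}}{v_r\ell^r}\,K_h''(y-B(x-u))\,du .$$
This is an integral of translates of the test function in Theorem \ref{thm:max}, against a weight that has bounded $L^1$ norm and does not depend on $B$. Condition (\ref{eq:M}) is preserved by translations and by permutations of coordinates. Therefore, with $V=\ell^rh^m$,
$$\sup_t\pn{D(t)}\le C(V^{-1/2}+V^{-1})(1+\kappa\ell/h)^{\bar\gamma/2}.$$
If $\gamma<r$, then $\bar\gamma=\gamma$. If $\gamma=r$, then $\kappa\ell/h\le1$. In both cases (\ref{eq:bal}) gives $V^{-1}(1+\kappa\ell/h)^{\bar\gamma}\asymp h_\gamma^{2\beta}\le1$. In particular $V\ge c$, and the last display is at most $Ch_\gamma^\beta$. Taylor's formula gives $|\bar\lambda_h(0)-\lambda(0)|\le Ch^\beta$. By (\ref{eq:D}), $\|\hat\lambda-\lambda(0)\|_{L^p(P)}\le Ch_\gamma^\beta$, which implies both upper bounds.

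\medskip
{\it Common part of the lower bounds.} Let $\vartheta=\gamma$ for $\mathscr P$ and $\vartheta=\gamma_*$ for $\mathscr P_*$. From now on put
$$h=h_\vartheta,\qquad\ell=2z/c_0,\qquad V=\ell^rh^m,\qquad n=\kappa\ell/h,\qquad\epsilon=c_2h^\beta,$$
where $c_2$ is a fixed number in $(0,1/(2\|\psi\|_\infty)]$. By (\ref{eq:bal}),
\begin{equation}\label{eq:eps}
\epsilon^2V(1+n)^{-\vartheta}\le Cc_2^2 .
\end{equation}
For $q=(\eta,B,a,b)$ with $\eta=\pm1$, $|B|\le\kappa$, $a\in\R^r$ and $b\in\R^m$, define
$$\chi_q(x,y)=\epsilon\eta\,\one\{|x-a|\le\ell\}\,\psi\Big(\frac{y-Bx-b}h\Big),\qquad f_{B,b}(x,y)=1+\epsilon\,\psi\Big(\frac{y-Bx-b}h\Big).$$
Then $|\chi_q|\le1/2$. The function $f_{B,b}$ is $(\beta,C)$-H\"older and invariant along $\cL_B\in\mathscr L_\kappa$. If $q$ belongs to
$$Q_0=\{\eta=1,\ |a|\le\ell/2,\ |b|\le h/2\},$$
then $f_{B,b}=1+\chi_q$ on $\cS$ and $f_{B,b}(0)=1+\epsilon$. A change of variables gives
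\begin{equation}\label{eq:chg}
\int\phi\chi_q=\epsilon\eta V\,T\phi_a\Big(\frac{\ell B}h,\frac{b+Ba}h\Big),\qquad\phi_a(x,y)=\one\{|x|\le1\}\phi(a+\ell x,hy),
\end{equation}
and $\|\phi_a\|_2=V^{-1/2}\|\phi\one\{|x-a|\le\ell\}\|_2$.

For a small constant $\lambda_*>0$, we will construct a member of the class with law $P_0$ and $\lambda(0)=\lambda_*$, and a mixture $\bar P$ of members with $\lambda(0)=\lambda_*(1+\epsilon)$, such that
\begin{equation}\label{eq:dom}
\bar P(\Omega)\le C\,P_0(\Omega)^{1/2}\quad\hbox{for every event $\Omega$ determined by $\cN(\cS)$.}
\end{equation}
This suffices. Given $\check\lambda$, take $\Omega=\{\check\lambda>\lambda_*(1+\epsilon/2)\}$. Either $\bar P(\Omega^c)\ge1/2$ or, by (\ref{eq:dom}), $P_0(\Omega)\ge c$. In both cases some member has MSE at least $c\lambda_*^2\epsilon^2\asymp h_\vartheta^{2\beta}$.

\medskip
{\it Lower bound for $\mathscr P$.} Let $q=(\eta,B_\kappa,0,0)$, where $\eta$ is a uniform sign independent of $B_\kappa$. Let $P_0$ be the law of the Cox process driven by $\lambda_*(1+\chi_q)$. Its intensity is the constant $\lambda_*$. By (\ref{eq:chg}), (\ref{eq:s1}) and (\ref{eq:eps}),
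$$\pn{\int\phi\chi_q}\le C\epsilon V^{1/2}(1+n)^{-\gamma/2}\|\phi\|_2\le C\|\phi\|_2 .$$
By (\ref{eq:cox}), this process belongs to $\mathscr P$ if $\lambda_*$ is small enough, uniformly in $z$ and $\kappa$. So do the Poisson processes with intensities $\lambda_*f_{B,0}$, $|B|\le\kappa$. Let $\bar P$ be their mixture over $B=B_\kappa$. On $\cS$ it agrees with $P_0$ conditioned on $\eta=1$. Hence $\bar P(\Omega)\le2P_0(\Omega)$, which gives (\ref{eq:dom}).

\medskip
{\it Lower bound for $\mathscr P_*$.} We now hide the ridge in a stationary field of ridges. Let $\nu$ be the product of the uniform law of $\eta$, the law of $B_\kappa$, and the measure $V^{-1}da\,db$. Let $\Pi$ be a Poisson process of pairs $(t,q)$, $0\le t\le1$, with intensity $dt\,\nu(dq)$. Put
$$G_t(s)=\prod_{(t',q)\in\Pi,\ t'\le t}\{1+\chi_q(s)\},\qquad G=G_1 .$$
On a bounded set only finitely many factors differ from one. A shift by $(x_0,y_0)$ maps $(a,b)$ to $(a+x_0,b+y_0-Bx_0)$ and preserves $\nu$, so $G$ is stationary. The set $\{q:\chi_q(s)\ne0\}$ has $\nu$-measure at most $C$, and
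$$\E G_t(s)^j=\exp\left[t\int\{(1+\chi_q(s))^j-1\}\nu(dq)\right].$$
Thus $\E G_t(s)=1$ by the symmetry of $\eta$, and $\E G_t(s)^p\le C$.

By (\ref{eq:chg}), (\ref{eq:s2}) and (\ref{eq:eps}),
\begin{equation}\label{eq:nu}
\int\left|\int\phi\chi_q\right|^p\nu(dq)\le C\int\|\phi\one\{|x-a|\le\ell\}\|_2^p\,\frac{da}{\ell^r}\le C\|\phi\|_2^p .
\end{equation}
For the last step, bound $p-2$ powers of the norm by $\|\phi\|_2^{p-2}$ and apply Fubini's theorem to the other two. The bound also holds with $2$ in place of $p$, because the exponent in (\ref{eq:s2}) is then $r\ge\gamma_*$. Telescoping the product gives
$$\int\phi\,(G-1)=\int U\,d\Pi,\qquad U(t,q)=\int\phi\,G_{t-}\,\chi_q .$$
The integrand $U$ is predictable. It vanishes outside a set of finite measure and is odd in $\eta$, so its compensator is zero. We apply (\ref{eq:kunita}), then (\ref{eq:nu}) to $\phi G_{t-}$, and then the Jensen and Minkowski inequalities:
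$$\E\left|\int\phi\,(G-1)\right|^p\le C\sup_t\E\|\phi G_{t-}\|_2^p\le C\|\phi\|_2^p .$$
Use this for $\phi$ and for $\phi f_{B,b}$ in (\ref{eq:cox}). For small $\lambda_*$, the Cox processes driven by $\lambda_*G$ and by $\lambda_*f_{B,b}G$ then satisfy (\ref{eq:M}). Their intensities are $\lambda_*$ and $\lambda_*f_{B,b}$. The first is stationary and the second is strongly substationary in $\cL_B$, so both belong to $\mathscr P_*$.

Let $P_0$ be the law of the first process. Let $\bar P$ be the mixture of the others, with $q$ drawn from the normalized restriction of $\nu$ to $Q_0$. The mass $\nu_0=\nu(Q_0)$ is a positive constant depending only on $r$ and $m$. Adding a point with mark $q\in Q_0$ to $\Pi$ multiplies $G$ by $f_{B,b}$ on $\cS$. Put $\Psi(\Pi)=P_0(\Omega\mid\Pi)\in[0,1]$, the probability of $\Omega$ under the Poisson law with intensity $\lambda_*G$. The Mecke formula \cite[Theorem 4.1]{lp} and the Cauchy--Schwarz inequality give
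\begin{align*}
\nu_0\bar P(\Omega)&=\int_0^1\!\int_{Q_0}\E\Psi(\Pi\cup\{(t,q)\})\,\nu(dq)\,dt\\
&=\E\{\Pi([0,1]\times Q_0)\Psi(\Pi)\}\le(\nu_0+\nu_0^2)^{1/2}P_0(\Omega)^{1/2}.
\end{align*}
This is (\ref{eq:dom}), and the proof is complete. \qed

\begin{cor}\label{cor:cases}
In the setting of Theorem \ref{thm:main}, the following hold as $z\to\infty$.
\begin{itemize}
\item[(a)] If $\cL$ is known, then $R(\mathscr P)\asymp R(\mathscr P_*)\asymp z^{-2\beta r/(2\beta+m)}$. For either class, this order persists if and only if $\kappa=O(z^{-1-r/(2\beta+m)})$.
\item[(b)] If $\kappa=1/z$, as on a stretched window, then $R(\mathscr P)\asymp z^{-2\beta r/(2\beta+m+\gamma)}$.
\item[(c)] If $\kappa=1$, then $R(\mathscr P)\asymp z^{-2\beta(r-\gamma)/(2\beta+m+\gamma)}$. This tends to zero if and only if $p>p_c$, where $p_c=2m$ for $r\le m$ and $p_c=2r/(r-m+1)$ for $r\ge m$.
\end{itemize}
\end{cor}

\pf For every $\vartheta\in(0,r]$, the second entry of $h_\vartheta$ is at most a constant times the first if and only if $\kappa z=O(z^{-r/(2\beta+m)})$. This gives (a). The orders in (b) and (c) follow by substitution, and solving $\gamma<r$ for $p$ gives $p_c$. \qed

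\bigskip
The loss also occurs under the familiar assumption of an integrable pair correlation function.

\begin{cor}\label{cor:soirs}
Fix $M_0>0$. Let $\mathscr Q$ be the class of SOIRS processes that have a $(\beta,H)$-H\"older intensity, satisfy $\int|g-1|\le M_0$, and are strongly substationary in some $\cL\in\mathscr L_\kappa$. Under (\ref{eq:win}),
$$R(\mathscr Q)\asymp z^{-2\beta r/(2\beta+m)}+\kappa^{2\beta r/(2\beta+d)}.$$
\end{cor}

\pf The class satisfies (\ref{eq:M}) with $p=2$ and $M^2=H+H^2M_0$. Here $\gamma=\gamma_*=r$, so Theorem \ref{thm:main} gives the upper bound. For the lower bound, we check that the processes constructed for $\mathscr P_*$ lie in $\mathscr Q$. They are SOIRS with $g=e^\Phi$, where
$$\Phi(x,y)=\int\chi_q(0)\chi_q(x,y)\nu(dq),\qquad|\Phi(x,y)|\le C\epsilon^2\one\{|x|\le2\ell\}\left|\E\tilde\psi\Big(\frac{y-B_\kappa x}h\Big)\right|,$$
and $\tilde\psi=\psi*\psi(-\cdot)$. The vector $B_\kappa x/h$ is distributed as $\kappa|x|/h$ times a vector with a fixed smooth density of compact support. When $\kappa|x|/h\ge1$, move the operator $\Delta^d$ from $\psi$ to this density. This gives
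$$\int|\Phi(x,y)|dy\le C\epsilon^2h^m(1+\kappa|x|/h)^{-2d}\one\{|x|\le2\ell\}.$$
Since $\Phi$ is bounded, (\ref{eq:eps}) yields $\int|g-1|\le C\epsilon^2V(1+n)^{-r}\le Cc_2^2$. This is at most $M_0$ for small $c_2$. \qed

\bigskip
{\it Example 1:} In the plane, $r=m=1$ and $\gamma=\gamma_*=2/p$. Take $\beta=2$ and $p=4$. With a known direction, the minimax MSE has order $z^{-4/5}$. On a strip of length $z$, with the direction known up to an angle $1/z$, it has order $z^{-8/11}$. On a square of side $z$, with an arbitrary direction, it has order $z^{-4/11}$.

For a line in $\R^3$, $\gamma=\gamma_*=\min(1,4/p)$. With an arbitrary direction, the minimax MSE stays bounded away from zero if $p\le4$. The third term of $\gamma$ appears, for instance, when $r=3$, $m=2$ and $p=4$. Then $2rm/p=r$, so a union bound over subspaces gives no convergence, whereas $\gamma=5/2$ and $R(\mathscr P)\asymp z^{-2\beta/(4\beta+9)}$ for $\kappa=1$.

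\section{Discussion}\label{sec:disc}

Theorems \ref{thm:cons} and \ref{thm:main} answer different questions. For each fixed process satisfying the conditions of \cite{zm}, the intensity can be recovered without knowing the subspace. Uniformly over a class defined by $p$ moments, the recovery is polynomially slower than with a known subspace, and it may fail. The two statements are compatible because the range of dependence of our least favorable processes grows with $z$. For a process that satisfies (\ref{eq:M}) for every $p$, such as a Poisson process with bounded intensity, we may take $\gamma$ arbitrarily small. The loss is then smaller than any given power of $z$.

Several problems remain open. For strongly substationary processes with $2\le m\le r$ and $2<p<2r+2$, we have only placed the minimax MSE between the rates given by $\gamma_*$ and $\gamma$. For $p>2$, our lower bounds concern condition (\ref{eq:M}), and we have not shown that they hold over the smaller class defined by integrable cumulants. The rate-optimal estimator uses $r$, $\beta$, $p$ and $\kappa$, and adaptation to them has not been studied. Finally, both estimators avoid selecting a subspace. They do not settle the behavior of the composite likelihood estimator of $\cL$ proposed in \cite{zm}, although the lower bounds apply to any intensity estimator built from it.

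\begin{thebibliography}{99}
\bibitem{app} Applebaum, D. (2009). {\it L\'evy Processes and Stochastic Calculus, 2nd Edition}. Cambridge University Press, Cambridge.
\bibitem{dav} Davydov, Yu.A. (1968). Convergence of distributions generated by stationary stochastic processes. {\it Theory of Probability and Its Applications}, {\bf 13}, 691-696.
\bibitem{diggle} Diggle, P.J. (1985). A kernel method for smoothing point process data. {\it Applied Statistics}, {\bf 34}, 138-147.
\bibitem{dg} Dolmeta, P. and Giordano, M. (2026). Increasing domain asymptotics for covariate-based nonparametric Bayesian intensity estimation with Gaussian and Besov-Laplace priors. arXiv:2605.10225.
\bibitem{gl08} Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. {\it Bernoulli}, {\bf 14}, 1150-1190.
\bibitem{gl09} Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. {\it Probability Theory and Related Fields}, {\bf 143}, 41-71.
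\bibitem{graf} Grafakos, L. (2014). {\it Classical Fourier Analysis, 3rd Edition}. Springer, New York.
\bibitem{guan} Guan, Y. (2008). On consistent nonparametric intensity estimation for inhomogeneous spatial point processes. {\it Journal of the American Statistical Association}, {\bf 103}, 1238-1247.
\bibitem{lp} Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press, Cambridge.
\bibitem{ls} Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. {\it Annals of Statistics}, {\bf 42}, 1-28.
\bibitem{mock} Mockenhaupt, G. (1996). {\it Bounds in Lebesgue Spaces of Oscillatory Integral Operators}. Habilitation thesis, Universit\"at Siegen.
\bibitem{rubin} Rubin, B. (2004). Zeta integrals and integral geometry in the space of rectangular matrices. arXiv:math/0406289. See also: Riesz potentials and integral geometry in the space of rectangular matrices. {\it Advances in Mathematics}, {\bf 205} (2006), 549-598.
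\bibitem{serd} Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.
\bibitem{stein} Stein, E.M. (1967). Analysis in matrix spaces and some new representations of $SL(N,C)$. {\it Annals of Mathematics}, {\bf 86}, 461-490.
\bibitem{str} Strichartz, R.S. (1977). Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. {\it Duke Mathematical Journal}, {\bf 44}, 705-714.
\bibitem{zm} Zhang, T. and Mateu, J. (2017). Substationarity in spatial point processes. arXiv:1710.02864.
\end{thebibliography}
\end{document}
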